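\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\def\pf{\medbreak\noindent{\bf Proof:}\enspace}
\def\qed{\hfill$\square$\medbreak}
\def\T{{\rm T}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\ww{{\bf w}}
\def\e{{\bf e}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An optimal spectral test for a common quadratic Lyapunov function
for differences of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ and $B$ be real stable matrices whose difference has rank at most $r$.
We show that the existence of a common quadratic Lyapunov function is decided by
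a spectral test involving $2r^2$ copies of the matrices in all, whatever their
size, and that no smaller number of copies suffices. For $r=1$ this is the
theorem of Shorten and Narendra. We also find the optimal number of copies for
finite families whose differences have prescribed ranks along a tree, and for
compact families $A+G\Delta H$ with $\Delta$ of size $p\times q$, where it is
$(p+q)(p+q-1)$. The upper bounds come from convex analysis, and the lower bounds
from a construction of families with a rigid dual solution.
\end{abstract}

\bigskip
\noindent{\bf Key words:} quadratic Lyapunov function; low rank perturbation;
Carath\'eodory theorem.

\bigskip
\noindent{\bf AMS Subject Classification:} 15A24, 34D20, 52A20, 93D30

\section{Introduction and statement of results}

This paper extends the Shorten--Narendra Theorem from differences of rank one to
differences of any rank, and from pairs of matrices to larger families. Matrices
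are real unless we say otherwise, and we call a square matrix {\it stable} when
all its eigenvalues have negative real part. A family of stable $n\times n$
matrices has a {\it common quadratic Lyapunov function} (CQLF) if some positive
definite $P$ satisfies
\begin{equation}\label{cqlf}
PM+M^\T P<0
\end{equation}
for every member $M$. In that case $\x^\T P\x$ decreases along the solutions of
$\dot\x=M(t)\x$, however $M(t)$ switches among the members.

Shorten and Narendra \cite{SN} proved that a stable pair with $\rk(A-B)=1$ has a
CQLF exactly when no eigenvalue of $AB$ is real and negative. To state the
extension, let $M_1,\dots,M_k$ be a list of stable matrices, with repetitions
allowed. For a $k\times k$ orthogonal matrix $O$ define
\begin{equation}\label{defT}
T(O)=(O\otimes I_n)\,\diag(\widehat M_1,\dots,\widehat M_k),\qquad
\widehat M=(I+M)(I-M)^{-1}.
\end{equation}
We write $\rho$ for the spectral radius.

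\begin{thm}\label{main}
Let $A$ and $B$ be stable, with $\rk(A-B)\le r$, where $r\ge1$. Form $T(O)$ from
$a$ copies of $A$ and $b$ copies of $B$, where
\begin{equation}\label{ab}
a\ge r,\qquad b\ge r,\qquad a+b\ge 2r^2 .
\end{equation}
Then the following are equivalent:
\begin{itemize}
\item[(i)] $(A,B)$ has a CQLF;
\item[(ii)] $\rho(T(O))<1$ for every orthogonal $O$;
\item[(iii)] $\det(I-T(O))\ne0$ for every orthogonal $O$.
\end{itemize}
If any of the inequalities (\ref{ab}) is violated, then there is a stable pair of
order $2r^2$, with $\rk(A-B)=r$, for which (ii) and (iii) hold but (i) does not.
\end{thm}

For $r=a=b=1$ this is the theorem of \cite{SN}. Indeed, substitute
$\vv=((I-A)\x_1,(I-B)\x_2)$ in $T(O)\vv=\vv$ to get
\[
((I-O)\otimes I)\,(\x_1,\x_2)=((I+O)\otimes I)\,(A\x_1,B\x_2).
\]
For $O=-I$ there is no nonzero solution. For the other rotations the equation
reads $A\x_1=\omega\x_2$, $B\x_2=-\omega\x_1$, where $\omega$ runs over $\R$. It
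has a nonzero solution exactly when $-\omega^2$ is an eigenvalue of $AB$. For a
reflection, a nonzero solution requires some $tA+(1-t)B$ with $0\le t\le1$ to be
singular. As noted in \cite{KN}, this cannot happen in rank one, since the
determinant is affine in $t$ and has the same sign at both ends.

\medskip
The rank one theorem has been carried over to matrices with regular inertia and
to complex matrices \cite{MSS,LS2}, and to pairs with a singular member
\cite{SCW}. In higher rank, a test on the product $AB$ survives when an
associated transfer matrix is symmetric \cite{KBRS}. There are also singularity
conditions for pairs of order three \cite{KS}, and tensor product conditions for
general pairs \cite{LS1}. The device of making a spectral test exact by taking
several copies goes back at least to \cite{BFT}. A different line of work gives
exact frequency domain criteria in which one searches for a multiplier
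\cite{IMF,Sch}. In particular Kamenetskiy \cite{Kam} treats families that are
connected through rank one differences, and our use of a tree below follows his
idea. What we add is the exact size of the spectral test in terms of the ranks
alone. To our knowledge this was previously known only for pairs with $r=1$.

\medskip
Like King and Nathanson \cite{KN}, we work with the dual problem. A
{\it certificate} for the list $M_1,\dots,M_k$ consists of vectors
$\x_1,\dots,\x_k\in\R^n$, not all zero, such that
\begin{equation}\label{cert}
\sum_{l=1}^k\big(M_l\x_l\x_l^*+\x_l\x_l^*M_l^\T\big)=0 .
\end{equation}
Its {\it length} is $k$. If we allow $\x_l\in\C^n$ we speak of a {\it complex
certificate}. A certificate for a family is a certificate for some list of its
members. The next proposition collects standard facts (for part (a) see
\cite{KP}).

\begin{prop}\label{dual}
(a) A compact family of stable matrices has no CQLF if and only if it has a
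certificate.

(b) A list of stable matrices has a certificate if and only if
$\det(I-T(O))=0$ for some orthogonal $O$. If some $T(O)$ has an eigenvalue of
modulus one, then the list has a complex certificate.

(c) If $P>0$ and $PM_l+M_l^\T P\le0$ for all $l$, then $\rho(T(O))\le1$ for all
$O$. If these inequalities are strict, then $\rho(T(O))<1$.
\end{prop}

\pf
(a) Taking the trace of (\ref{cert}) against $P$ contradicts (\ref{cqlf}).
Conversely, the matrices $M\x\x^\T+\x\x^\T M^\T$, with $M$ in the family and
$|\x|=1$, form a compact set. If there is no certificate, its convex hull is
strictly separated from $0$. This gives a symmetric $P$ satisfying (\ref{cqlf}),
and $P>0$ because the members are stable.

(b) Put $\vv_l=(I-M_l)\x_l$ and $\vv_l'=\widehat M_l\vv_l=(I+M_l)\x_l$. Then
\begin{equation}\label{cayley}
\vv_l'\vv_l'^{\,*}-\vv_l\vv_l^*=2\big(M_l\x_l\x_l^*+\x_l\x_l^*M_l^\T\big).
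\end{equation}
Let $V$ and $V'$ have columns $\vv_l$ and $\vv_l'$. Then (\ref{cert}) says
$V'V'^*=VV^*$, while $T(O)\vv=\lambda\vv$ says $V'O^\T=\lambda V$. The second
equation implies the first when $|\lambda|=1$. For real $V$ the first implies the
second with $\lambda=1$ and some orthogonal $O$.

(c) By (\ref{cayley}), each $\widehat M_l$ is a contraction, or a strict
contraction, for the norm defined by $P$. Also $O\otimes I$ is an isometry for
the norm defined by $I\otimes P$.
\qed

The problem is therefore to find how short a certificate can be made.
Carath\'eodory's theorem gives a bound of order $n^2$ for compact families (see
\cite{Hum} for a recent version), and the rank bounds of semidefinite programming
\cite{Pat} give one of order $n$ for pairs. The main result of \cite{KN} is that
length two suffices for a rank one difference. The next theorem generalizes it,
and applies to every finite family.

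\begin{thm}\label{tree}
Let $A_0,\dots,A_m$ be stable. For $j=1,\dots,m$ choose an index $\pi(j)<j$ and
an integer $r_j\ge1$ with
\begin{equation}\label{ranks}
\rk(A_j-A_{\pi(j)})\le r_j,
\end{equation}
and put $N=\sum_{1\le i\le j\le m}r_ir_j$. If the family has no CQLF, then it has
a certificate of length
\[
2N=\Big(\sum_j r_j\Big)^2+\sum_j r_j^2 .
\]
More precisely, the list with $k_j$ copies of $A_j$ has a certificate whenever
\begin{equation}\label{mult}
k_0\ge\max_j r_j,\qquad k_j\ge r_j\ \ (j\ge1),\qquad k_0+\dots+k_m\ge2N .
\end{equation}
\end{thm}

The first assertion follows from the second, since $k_j=r_j$ for $j\ge1$ and
$k_0=2N-\sum r_j$ satisfy (\ref{mult}). For large or infinite families there is
a second bound, which does not depend on the number of members.

\begin{thm}\label{block}
Let $G$ be $n\times p$ and $H$ be $q\times n$, with $p,q\ge1$, and let $\Delta$
run over a compact set of $p\times q$ matrices. If the matrices $A+G\Delta H$ are
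stable and have no CQLF, then they have a certificate of length
$(p+q)(p+q-1)$.
\end{thm}

Both bounds are attained for every value of the parameters.

\begin{thm}\label{sharp}
Either fix $\pi$ and $r_1,\dots,r_m$ and put $n=2N$, or fix $p,q$ and put
$n=(p+q)(p+q-1)$. There is a family of stable $n\times n$ matrices with no CQLF
such that $\rho(T(O))<1$ for every list of fewer than $n$ members and every
orthogonal $O$. In the first case the family satisfies (\ref{ranks}) with
equality. In the second it consists of $p+q$ matrices of the form $A+G\Delta H$.

In the first case with $m=1$, we also have $\rho(T(O))<1$ for every list in which
one of the two members occurs fewer than $r_1$ times.
\end{thm}

Theorem \ref{main} follows at once. Proposition \ref{dual}(c) gives
(i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Theorem \ref{tree}
with $m=1$, $N=r^2$, together with Proposition \ref{dual}(b), gives
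(iii)$\Rightarrow$(i). The last assertion is contained in Theorem \ref{sharp}.
In the same way (i)--(iii) are equivalent for the lists of Theorem \ref{tree}.
They are equivalent in the setting of Theorem \ref{block} if all lists of length
$(p+q)(p+q-1)$ are tested.

\medskip
In section 2 we move the problem to a space whose dimension does not depend on
$n$. Section 3 proves the upper bounds, section 4 constructs the examples, and
section 5 draws some consequences. Three lemmas are proved in the appendices.

\section{Reduction to $p+q$ dimensions}

All the families that we consider will be written in the form $A+G\Delta H$. Put
$d=p+q$, and let
\[
L_\Delta=\{(\y,\uu)\in\R^q\times\R^p\ |\ \uu=\Delta\y\},\qquad
L=\bigcup_\Delta L_\Delta\subset\R^d .
\]
Call a pair $(S,U)$, where $S$ is $n\times k$ and $U$ is $p\times k$,
{\it balanced} if
\begin{equation}\label{bal}
(AS+GU)S^\T+S(AS+GU)^\T=0 .
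\end{equation}
Its {\it port matrix} is the $d\times k$ matrix
\[
\Xi=\begin{pmatrix}HS\\U\end{pmatrix}.
\]
Let $\x_l$ and $\uu_l$ be the columns of $S$ and $U$. If the $l$th column of
$\Xi$ lies in $L_{\Delta_l}$, then $\uu_l=\Delta_lH\x_l$ and
$A\x_l+G\uu_l=(A+G\Delta_lH)\x_l$. Thus a certificate for the list
$A+G\Delta_lH$ is the same thing as a nonzero balanced pair whose $l$th port
column lies in $L_{\Delta_l}$ for each $l$.

If $(S,U)$ is a nonzero balanced pair and $WW^\T=I_k$, then $(SW,UW)$ is another,
with port matrix $\Xi W$. This freedom shows that it is enough to control
$\Xi\Xi^\T$.

\begin{lemma}\label{convert}
Let $(S,U)$ be a nonzero balanced pair with $k$ columns, and suppose that
$\Xi\Xi^\T=\sum_{l=1}^t\eta_l\eta_l^\T$ with all $\eta_l\in L$. Then the family
has a certificate of length $k-\rk\Xi+t$.
\end{lemma}

\pf
Let $\Theta$ have columns $\eta_l$. Since $\Theta\Theta^\T=\Xi\Xi^\T$, the
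matrices $\Theta$ and $\Xi$ have the same range. Put $W_1=\Xi^+\Theta$, where
$\Xi^+$ is the Moore--Penrose inverse. Then $\Xi W_1=\Theta$, and
$W_1W_1^\T=\Xi^+\Xi$ is the orthogonal projection onto $(\ker\Xi)^\perp$. Let the
columns of $W_0$ be an orthonormal basis of $\ker\Xi$. Then $W=(W_1\ W_0)$
satisfies $WW^\T=I_k$, and every column of $\Xi W=(\Theta\ 0)$ lies in $L$.
\qed

For the rest of this section and in section 3 we assume that $A$ is stable. This
can be arranged by taking $A$ to be a member of the family and shifting $\Delta$.
For $|\lambda|=1$ the matrix $(1-\lambda)A+(1+\lambda)I$ is then invertible,
because $(1+\lambda)/(1-\lambda)$ is purely imaginary when $\lambda\ne1$. So for
each $\uu\in\C^p$ the equation
\begin{equation}\label{mode}
(1-\lambda)(A\x+G\uu)+(1+\lambda)\x=0
\end{equation}
has a unique solution $\x(\lambda,\uu)$, which is continuous in $(\lambda,\uu)$.
Define
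\[
{\cal F}=\{\re\xi\xi^*\ |\ \xi=(H\x(\lambda,\uu),\uu),\ |\lambda|=1,\
0\ne\uu\in\C^p\}.
\]
The elements of $\cal F$ are positive semidefinite $d\times d$ matrices of rank
one or two. The set $\cal F$ is closed under positive scaling, and it is path
connected because the circle and $\C^p\setminus\{0\}$ are.

\begin{lemma}\label{freq}
(a) If $(S,U)$ is a nonzero balanced pair, then $\Xi\Xi^\T$ is a sum of one or
more elements of $\cal F$.

(b) Any sum of $\nu\ge1$ elements of $\cal F$ equals $\Xi\Xi^\T$ for a nonzero
balanced pair with $2\nu$ columns.
\end{lemma}

This is the decomposition into frequencies used by Rantzer \cite{Ran} to prove
the Kalman--Yakubovich--Popov lemma. Appendix A gives the argument. To limit the
number of frequencies we use a variant of Fenchel's refinement of
Carath\'eodory's theorem \cite{HR}, proved in Appendix B. By a {\it positive
relation} we mean a vanishing linear combination of one or more points, with
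positive coefficients.

\begin{lemma}\label{fenchel}
Let ${\cal X},{\cal Y}\subset\R^D$, with $\cal X$ path connected. Take a positive
relation among $\nu$ points of $\cal X$ and $t$ points of $\cal Y$, with $\nu+t$
as small as possible. Then the points span a space of dimension $\nu+t-1$.
Furthermore, if $\nu\ge2$ then $\nu+t\le D$.
\end{lemma}

\section{Proof of Theorems \ref{tree} and \ref{block}}

\subsection{Quadratic equations for a tree}\label{sec:quad}

Assume (\ref{ranks}), and factor $A_j-A_{\pi(j)}=G_jH_j$, where $G_j$ is
$n\times r_j$ and $H_j$ is $r_j\times n$. Place the $G_j$ side by side to form
$G$, and stack the $H_j$ to form $H$, so that $p=q=\sum r_j$. For $i\ge1$, write
$i\preceq j$ if $i$ occurs in the decreasing sequence
$j,\pi(j),\pi(\pi(j)),\dots,0$. Let $\Delta_j$ be block diagonal, with $i$th
block $I_{r_i}$ if $i\preceq j$ and zero otherwise. Then
\[
A_j=A_0+G\Delta_jH\qquad(j=0,\dots,m).
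\]
Split $\xi=(\y,\uu)$ into blocks $\y_i,\uu_i\in\R^{r_i}$, and define
\[
\ell_{ij}(\xi)=\begin{cases}\uu_i-\y_i&\text{if } i\preceq j,\\
\uu_i&\text{otherwise.}\end{cases}
\]
The subspace $L_j=L_{\Delta_j}$ is given by $\ell_{1j}=\dots=\ell_{mj}=0$. Let
$Q$ be the linear map from symmetric $d\times d$ matrices to $\R^N$ determined by
\begin{equation}\label{defQ}
Q(\xi\xi^\T)=\big(\ell_{ij}(\xi)\,\uu_j^\T\big)_{1\le i\le j\le m}.
\end{equation}
We claim that
\begin{equation}\label{vanish}
Q(\xi\xi^\T)=0\qquad\text{for all }\xi\in L .
\end{equation}
To see this, let $\xi\in L_h$ and $i\le j$. If $j\not\preceq h$, then $\uu_j=0$.
If $j\preceq h$, then $i\preceq j$ is equivalent to $i\preceq h$, and so
$\ell_{ij}(\xi)=\ell_{ih}(\xi)=0$.

The next lemma is a converse to (\ref{vanish}), with control of the dimensions.
The elimination in its proof is modelled on the one for positive semidefinite
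matrices with a chordal pattern \cite{AHMR}; see \cite{BSV} for the geometric
setting of such results.

\begin{lemma}\label{split}
Suppose that $k_0\ge\max r_j$ and $k_j\ge r_j$ for $j\ge1$, and put
$k=k_0+\dots+k_m$. If $\Xi$ is a $d\times k$ matrix with $Q(\Xi\Xi^\T)=0$, then
there is an orthogonal decomposition $\R^k=E_0\oplus\dots\oplus E_m$ with
$\dim E_j=k_j$ and $\Xi E_j\subset L_j$.
\end{lemma}

\pf
Let $U_i$ be the block of rows of $\Xi$ corresponding to $\uu_i$, and let
$\ell_{ij}(\Xi)$ be obtained by applying $\ell_{ij}$ to each column. We choose
$E_m,\dots,E_1$ in turn. Suppose that $E_m,\dots,E_{j+1}$ have been found, and
that $U_m,\dots,U_{j+1}$ vanish on the orthogonal complement $E$ of their sum.
For $j=m$ this holds with $E=\R^k$.

Let $\Pi$ be the orthogonal projection onto $E$. The matrix
$\Xi(I-\Pi)\Xi^\T$ is a sum of terms $\xi\xi^\T$ with $\xi\in L$. Hence
(\ref{vanish}) gives $Q(\Xi\Pi\Xi^\T)=0$, and in particular
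\begin{equation}\label{step}
\ell_{ij}(\Xi)\,\Pi\,U_j^\T=0\qquad(i\le j).
\end{equation}
Let $E'=\{\e\in E\ |\ \Xi\e\in L_j\}$. For $i>j$ the matrix
$\ell_{ij}(\Xi)=U_i$ vanishes on $E$, so $E'$ is cut out of $E$ by the equations
$\ell_{ij}(\Xi)\e=0$ with $i\le j$. Therefore
\[
\dim E'\ge(k_0+\dots+k_j)-(r_1+\dots+r_j)\ge k_j .
\]
By (\ref{step}), $E'$ contains the range $E''$ of $\Pi U_j^\T$, and
$\dim E''\le r_j\le k_j$. Choose $E_j$ of dimension $k_j$ with
$E''\subset E_j\subset E'$. If $\e\in E$ is orthogonal to $E_j$, then
$U_j\e=U_j\Pi\e=0$, and so the induction continues.

The subspace $E_0$ that remains at the end has dimension $k_0$. Every $U_i$
vanishes on it, which means that $\Xi E_0\subset L_0$.
\qed

\subsection{Completion of the proof of Theorem \ref{tree}}

Suppose that there is no CQLF. By Proposition \ref{dual}(a) there is a nonzero
balanced pair with port columns in $L$. Its port matrix satisfies
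$Q(\Xi\Xi^\T)=0$ by (\ref{vanish}), and Lemma \ref{freq}(a) turns this into a
positive relation among points of $Q({\cal F})\subset\R^N$.

Apply Lemma \ref{fenchel} with ${\cal X}=Q({\cal F})$ and $\cal Y$ empty. A
shortest relation has $\nu\le N$ terms (this is trivial if $\nu=1$). After
absorbing its coefficients we have $F_1,\dots,F_\nu\in\cal F$ with
$Q(F_1+\dots+F_\nu)=0$. Lemma \ref{freq}(b) now gives a new nonzero balanced pair
$(S,U)$, with $2\nu\le2N$ columns, whose port matrix satisfies
$Q(\Xi\Xi^\T)=0$.

Given $k_0,\dots,k_m$ as in (\ref{mult}), append zero columns until there are
$k=\sum k_j$, and apply Lemma \ref{split}. Let $W$ be an orthogonal matrix whose
columns are orthonormal bases of $E_0,\dots,E_m$. The pair $(SW,UW)$ is nonzero
and balanced, and its port columns fall into groups of $k_j$ columns lying in
$L_j$. This is the required certificate.
\qed

\subsection{Proof of Theorem \ref{block}}

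If $d=2$ then $\Delta$ is a scalar. Every member is a convex combination of the
two extreme members, so these two have no CQLF, and Theorem \ref{tree} applies
with $m=r_1=1$. We therefore assume that $d\ge3$.

In the space of symmetric $d\times d$ matrices, of dimension $D=d(d+1)/2$, take
\[
{\cal X}={\cal F},\qquad{\cal Y}=\{-\eta\eta^\T\ |\ 0\ne\eta\in L\}.
\]
Proposition \ref{dual}(a) and Lemma \ref{freq}(a) provide a positive relation.
Choose a shortest one. It involves both sets, as one sees by taking the trace,
so it can be written
\[
\Gamma=\sum_{l=1}^\nu F_l=\sum_{l=1}^t\eta_l\eta_l^\T,\qquad \nu,t\ge1 .
\]
Let $s=\rk\Gamma$, and note that $s\le t$. Lemmas \ref{freq}(b) and
\ref{convert} give a certificate of length
\[
2\nu-s+t\le2(\nu+t)-2s .
\]
If $s=d$, then $\nu\ge2$ because each $F_l$ has rank at most two. Lemma
\ref{fenchel} gives $\nu+t\le D$, and the length is at most $d(d-1)$.

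If $s<d$, then every term has its range inside that of $\Gamma$, so the terms lie
in a space of dimension $s(s+1)/2$. Lemma \ref{fenchel} gives
$\nu+t\le s(s+1)/2+1$, and the length is at most $s(s-1)+2\le d(d-1)$. In either
case we can append zero vectors to reach length $d(d-1)$.
\qed

\section{Proof of Theorem \ref{sharp}}

\subsection{A family with a rigid certificate}

Both sets of examples come from one construction. We start from a finite set of
$p\times q$ matrices $\Delta$, and look for suitable $A$, $G$ and $H$.

Let $\xi_1,\dots,\xi_d$ be any linear coordinates on $\R^d$. Let
$\{\sigma(j),\tau(j)\}$, $j=1,\dots,N$, be distinct two-element sets whose union
is $\{1,\dots,d\}$, and let $c_j\ne0$ be real. Define
\begin{equation}\label{defphi}
f_j(\xi)=c_j\,\xi_{\sigma(j)}\xi_{\tau(j)},\qquad\phi=f_1+\dots+f_N .
\end{equation}
We write $f_j[\,\cdot\,]$ for the linear functional on complex $d\times d$
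matrices determined by $f_j[\xi\eta^\T]=c_j\,\xi_{\sigma(j)}\eta_{\tau(j)}$. The
construction needs three hypotheses:
\begin{itemize}
\item[(H1)] $\phi(0,\uu)>0$ for all nonzero $\uu\in\R^p$;
\item[(H2)] $\phi\le0$ on $L$, and every $f_j$ vanishes at those points of $L$
where $\phi$ does;
\item[(H3)] every real positive semidefinite $\Gamma$ with $f_j[\Gamma]=0$ for
all $j$ is a sum of terms $\eta\eta^\T$ with $\eta\in L$.
\end{itemize}

\begin{prop}\label{rigid}
Assume (H1)--(H3), and let $n=2N$. There are an $n\times n$ matrix $A$, an
$n\times p$ matrix $G$ of rank $p$, and a $q\times n$ matrix $H$ of rank $q$,
such that:
\begin{itemize}
\item[(a)] the matrices $A+G\Delta H$ are stable and have no CQLF;
\item[(b)] in every complex certificate, $\sum\x_l\x_l^*$ is a positive multiple
of $I_n$, and the vectors attached to any one member span a space of dimension at
most $n-p$;
\item[(c)] if a list of members has no complex certificate, then $\rho(T(O))<1$
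for all $O$.
\end{itemize}
\end{prop}

The proof begins with the choice of a port matrix, which is made in Appendix C.

\begin{lemma}\label{vectors}
There are vectors $\alpha_l,\beta_l\in\R^d$, $l=1,\dots,N$, which span $\R^d$ and
satisfy $\phi(\alpha_l)+\phi(\beta_l)=0$, and for which the $N\times N$ matrices
\[
\Lambda_{jl}=f_j(\alpha_l)+f_j(\beta_l),\qquad
\Omega_{jl}=f_j[\alpha_l\beta_l^\T-\beta_l\alpha_l^\T]
\]
have the following properties: $\ker\Lambda$ is spanned by $(1,\dots,1)$, and
$\Omega$ is invertible.
\end{lemma}

\noindent{\bf Proof of Proposition \ref{rigid}:}\enspace
All matrices are written in the original coordinates $(\y,\uu)$. Let $\Phi$ be
the symmetric matrix of $\phi$, and define $H$, $C$, $J$ and $K$ by
\[
\Xi=(\alpha_1\ \beta_1\ \cdots\ \alpha_N\ \beta_N)
=\begin{pmatrix}H\\C\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\]
\[
K=\diag(J,2J,\dots,NJ).
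\]
Since $K$ is skew-symmetric, the map $P\mapsto PK+K^\T P=PK-KP$ on symmetric
matrices is skew-adjoint for the trace inner product. The eigenvalues of $K$ are
simple, so the kernel of this map consists of the matrices
$\diag(t_1I_2,\dots,t_NI_2)$. Its range therefore consists of the symmetric
matrices whose $2\times2$ diagonal blocks have trace zero. The matrix
$\Xi^\T\Phi\,\Xi$ is of this kind, because $\phi(\alpha_l)+\phi(\beta_l)=0$. So
there is a symmetric $P$ with
\begin{equation}\label{defP}
PK+K^\T P=\Xi^\T\Phi\,\Xi .
\end{equation}
By adding a multiple of $I$ we may assume that $P>0$. Now set
\[
G=P^{-1}\,\Xi^\T\Phi\begin{pmatrix}0\\I_p\end{pmatrix},\qquad A=K-GC .
\]
As $\Xi$ has rank $d$, the matrix $H$ has rank $q$, and by (H1) the matrix $G$
has rank $p$.

For real $\x$ and $\uu$, put ${\bf h}=\uu-C\x$. Then $A\x+G\uu=K\x+G{\bf h}$ and
$(H\x,\uu)=\Xi\x+(0,{\bf h})$. Expanding $\phi$ and using (\ref{defP}), we find
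\begin{equation}\label{ident}
2\,\x^\T P(A\x+G\uu)=\phi(H\x,\uu)-\phi(0,\uu-C\x).
\end{equation}
Let $M=A+G\Delta H$ be a member, and take $\uu=\Delta H\x$. By (H1) and (H2),
\begin{equation}\label{weak}
PM+M^\T P\le0 .
\end{equation}
Let ${\cal N}_M\subset\R^n$ be the kernel of this matrix. For $\x\in{\cal N}_M$
both terms on the right of (\ref{ident}) must vanish. Thus $C\x=\Delta H\x$, and
using (H2) again we get
\begin{equation}\label{kernel}
M\x=K\x,\qquad\Xi\x\in L_\Delta,\qquad f_j(\Xi\x)=0\ \text{ for all }j .
\end{equation}
When a product of two linear forms vanishes on a subspace, one of the factors
does. Hence $f_j[\Xi\x\x^*\Xi^\T]=0$ for every $\x$ in the complex span of
${\cal N}_M$.

We can now prove (b), which does not require stability. Given a complex
certificate, take the trace of (\ref{cert}) against $P$. By (\ref{weak}), each
$\x_l$ lies in the complex span of ${\cal N}_{M_l}$. This space has dimension at
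most $n-p$, since $\Xi$ is onto and $L_\Delta$ has codimension $p$. Put
$Z=\sum\x_l\x_l^*$. From (\ref{cert}) and (\ref{kernel}) we get $KZ=ZK$, and so
\[
Z=\diag(t_1I_2+{\rm i}s_1J,\ \dots,\ t_NI_2+{\rm i}s_NJ)
\]
with $t_l$ and $s_l$ real. Moreover, for each $j$,
\[
0=f_j[\Xi Z\Xi^\T]=\sum_l\Lambda_{jl}t_l+{\rm i}\sum_l\Omega_{jl}s_l .
\]
By Lemma \ref{vectors} the $s_l$ vanish and the $t_l$ are all equal. As $Z$ is
positive semidefinite and nonzero, this proves (b).

By (\ref{weak}), the eigenvalues of a member have nonpositive real part. An
eigenvector for an eigenvalue on the imaginary axis would be a complex
certificate of length one, which (b) excludes because $n\ge2$. So every member is
stable. Next, the pair $(I_n,C)$ is balanced, since $A+GC=K$ is skew-symmetric.
Its port matrix is $\Xi$, and $f_j[\Xi\Xi^\T]=\sum_l\Lambda_{jl}=0$. By (H3) and
Lemma \ref{convert} the family has a certificate, which proves (a). Finally, (c)
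follows from (\ref{weak}) and Proposition \ref{dual}(b),(c).
\qed

\subsection{Completion of the proof}

By Proposition \ref{rigid}(b), a list of fewer than $n$ members has no complex
certificate. If the family has two members, the same is true of a list in which
one of them occurs fewer than $p$ times. In view of part (c), it only remains to
choose the matrices $\Delta$ and the form $\phi$ in the two cases.

\medskip
For the first case take the matrices $\Delta_j$ of section \ref{sec:quad}, so
that $p=q=\sum r_j$. As coordinates use the entries of the vectors $\uu_i$ and
$\ww_i=\uu_i-\y_i$. The $N$ entries of (\ref{defQ}) are the entries of
$\ww_i\uu_j^\T$ for $i\preceq j$, and of $\uu_i\uu_j^\T$ for the remaining pairs
$i<j$. They are distinct monomials, each a product of two different coordinates,
and every coordinate occurs.

Give coefficient $1$ to the $p$ diagonal entries of the matrices
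$\ww_j\uu_j^\T$, and coefficient $1/N$ to the other monomials. At $\y=0$ we have
$\ww=\uu$, and therefore
\[
\phi(0,\uu)\ge\Big(1-\frac{N-p}{N}\Big)|\uu|^2 .
\]
This proves (H1), while (H2) follows from (\ref{vanish}). For (H3), write
$\Gamma=\Xi\Xi^\T$ with sufficiently many columns and apply Lemma \ref{split}.
Since $G$ is injective and $H$ is onto, the difference
$A_j-A_{\pi(j)}=G(\Delta_j-\Delta_{\pi(j)})H$ has rank exactly $r_j$.

\medskip
For the second case take $\phi(\y,\uu)=|\uu|^2-|\y|^2$, which satisfies (H1). The
vectors with $|\y|=|\uu|$ span $\R^d$, so there is a basis in which the matrix of
$\phi$ has zero diagonal. Perturb the off-diagonal entries of this matrix
symmetrically, so that none is zero and the signature is unchanged. By the law of
inertia, the result is the matrix of $\phi$ in another basis
${\bf b}_1,\dots,{\bf b}_d$. In the corresponding coordinates $\phi$ has the form
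(\ref{defphi}), with all $N=d(d-1)/2$ pairs present.

Write ${\bf b}_s=(\y_s,\uu_s)$. Since $\phi({\bf b}_s)=0$, we may rescale so that
$|\y_s|=|\uu_s|=1$. Take the $d$ matrices $\Delta_s=\uu_s\y_s^\T$. On
$L_{\Delta_s}$ we have
\[
\phi=(\y_s^\T\y)^2-|\y|^2\le0,
\]
with equality only at the multiples of ${\bf b}_s$, where every $f_j$ vanishes.
This proves (H2). A matrix $\Gamma$ as in (H3) is a nonnegative combination of
the ${\bf b}_s{\bf b}_s^\T$, and ${\bf b}_s\in L_{\Delta_s}$, so (H3) holds too.
Here $n=2N=d(d-1)$, as required.
\qed

\section{Some consequences}

The setting of \cite{SN} was a pair of companion matrices. We can now treat any
number of them.

\begin{cor}
If $m+1$ stable companion matrices have no CQLF, then they have a certificate of
length $m(m+1)$. For each $m\ge1$ this length is optimal.
\end{cor}

\pf
The bound is Theorem \ref{tree} with all $r_j=1$. For optimality take the family
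of section 4 with $p=1$ and $q=m$, so that $G$ is a vector $\bf g$. Fix a member
$M$, and let $V$ be the span of ${\bf g},M{\bf g},M^2{\bf g},\dots$. Every member
leaves $V$ invariant and induces the same stable map $\overline M$ on $\R^n/V$.
For a certificate, the image $\overline Z$ of $\sum\x_l\x_l^\T$ in the quotient
satisfies $\overline M\,\overline Z+\overline Z\,\overline M^\T=0$, and hence is
zero. Proposition \ref{rigid}(b) then forces $V=\R^n$. Thus $(M,{\bf g})$ is
controllable, and a single change of basis puts all the members in companion form
\cite[section 2]{KN}.
\qed

In discrete time the test yields an exact formula for the best common ellipsoidal
norm. Below, $\|\cdot\|$ is the Euclidean operator norm.

\begin{cor}
Let $C_0,\dots,C_m$ be any real $n\times n$ matrices with
$\rk(C_j-C_{\pi(j)})\le r_j$. Let $\cal C$ be block diagonal with $k_j$ copies of
$C_j$, where (\ref{mult}) holds. Then
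\[
\inf_{W\ {\rm invertible}}\ \max_j\|WC_jW^{-1}\|
=\max_{O\ {\rm orthogonal}}\rho\big((O\otimes I_n)\,{\cal C}\big).
\]
\end{cor}

\pf
Conjugation by $I\otimes W$ shows that the right side is at most the left. By
homogeneity it is enough to show that the left side is less than $1$ whenever the
right side is. In that case, taking $O=I$ gives $\rho(C_j)<1$. Hence
$A_j=I-2(I+C_j)^{-1}$ is stable, and $\widehat A_j=C_j$. The identity
\[
A_i-A_j=2(I+C_j)^{-1}(C_i-C_j)(I+C_i)^{-1}
\]
shows that (\ref{ranks}) holds. By Theorem \ref{tree} and Proposition
\ref{dual}(b) the $A_j$ have a CQLF, given by some $P$. Then (\ref{cayley}) shows
that $\|P^{1/2}C_jP^{-1/2}\|<1$ for every $j$.
\qed

The failure of shorter tests is not confined to borderline families. Replace each
member $M$ of an example in Theorem \ref{sharp} by $M+\varepsilon I$, with
$\varepsilon>0$ small. The differences are unchanged. Stability persists, and by
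compactness of the orthogonal group so does $\rho(T(O))<1$ for lists shorter than
$n$. For the old certificate, the left side of (\ref{cert}) becomes a positive
multiple of $I$, and a positive definite value rules out a CQLF. All these
conditions are open, so they hold for every nearby family. Adding a direct
summand $-I$ to each member gives examples of every larger order.

We note two limitations. For $r\ge2$ the test in Theorem \ref{main} ranges over
an orthogonal group, and we make no claim that it is faster than solving
(\ref{cqlf}) numerically. Also, we have not determined the optimal length for
pairs of a fixed order $n<2r^2$.

\appendix

\section{Proof of Lemma \ref{freq}}

(a) Put $Y=AS+GU$. Equation (\ref{bal}) is equivalent to
\[
(Y+S)(Y+S)^\T=(Y-S)(Y-S)^\T ,
\]
so $Y+S=(Y-S)O$ for some orthogonal $O$. Choose an orthonormal basis
$\ww_1,\dots,\ww_k$ of $\C^k$ with $O\ww_l=\lambda_l\ww_l$, $|\lambda_l|=1$. Then
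$\x_l=S\ww_l$ and $\uu_l=U\ww_l$ satisfy (\ref{mode}) with $\lambda=\lambda_l$,
and so $\x_l=\x(\lambda_l,\uu_l)$. In particular $\uu_l=0$ implies $\x_l=0$.
Since the pair is nonzero, some $\uu_l$ is nonzero. Taking real parts in
\[
\Xi\Xi^\T=\sum_l(\Xi\ww_l)(\Xi\ww_l)^*,\qquad \Xi\ww_l=(H\x_l,\uu_l),
\]
and discarding the zero terms proves (a).

(b) Let $\x=\x(\lambda,\uu)$ with $\uu\ne0$. If $\lambda=1$ then $\x=0$.
Otherwise $A\x+G\uu={\rm i}\omega\x$ for some real $\omega$. In both cases
\[
(A\x+G\uu)\x^*+\x(A\x+G\uu)^*=0 .
\]
The real part of this equation says that $S=(\re\x\ \ \im\x)$ and
$U=(\re\uu\ \ \im\uu)$ form a balanced pair. This pair is nonzero, and its port
matrix satisfies $\Xi\Xi^\T=\re\xi\xi^*$, where $\xi=(H\x,\uu)$. Placing $\nu$
such pairs side by side proves (b).
\qed

\section{Proof of Lemma \ref{fenchel}}

Write the relation as $\sum_{l=0}^h\mu_l\vv_l=0$, where $h=\nu+t-1$ and all
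$\mu_l>0$. Suppose that some $h$ of the points satisfied a nontrivial linear
relation. By subtracting a suitable multiple of it we could make one coefficient
vanish while keeping all of them nonnegative. The coefficient of the omitted
point would stay positive, so we would have a shorter positive relation. Hence
any $h$ of the points are independent. They span a space of dimension $h$, and in
particular $h\le D$.

Now suppose that $h=D$ and $\vv_0,\vv_1\in\cal X$. Let $\gamma(s)$,
$0\le s\le1$, be a path in $\cal X$ from $\vv_0$ to $\vv_1$. Since
$\vv_1,\dots,\vv_D$ is a basis, there are continuous functions $\mu_l(s)$ with
\[
\gamma(s)+\sum_{l=1}^D\mu_l(s)\vv_l=0 .
\]
They are all positive at $s=0$, whereas $\mu_1(1)=-1$. At the first $s$ where one
of them vanishes we obtain a positive relation among at most $D$ points. This
contradicts minimality, so $\nu\ge2$ implies $h<D$.
\qed

\section{Proof of Lemma \ref{vectors}}

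Let $\e_1,\dots,\e_d$ be the basis dual to the coordinates $\xi_1,\dots,\xi_d$.
Reading the index $l$ modulo $N$, begin with
\[
\alpha_l=\e_{\sigma(l)}+c_l^{-1}\e_{\tau(l)},\qquad
\beta_l=\e_{\sigma(l+1)}-c_{l+1}^{-1}\e_{\tau(l+1)} .
\]
These vectors span $\R^d$, because every index occurs in some pair. Since the
pairs are distinct, $f_j(\alpha_l)=\delta_{jl}$ and
$f_j(\beta_l)=-\delta_{j,l+1}$. Thus $\phi(\alpha_l)=1$ and $\phi(\beta_l)=-1$.
Also $\Lambda$ is the identity minus a cyclic shift, so its kernel is spanned by
$(1,\dots,1)$.

It remains to make $\Omega$ invertible. Its determinant is a polynomial in the
vectors $\alpha_l,\beta_l$. This polynomial is not identically zero, since the
choice $\alpha_l=\e_{\sigma(l)}$, $\beta_l=\e_{\tau(l)}$ gives
$\Omega=\diag(c_1,\dots,c_N)$. Therefore an arbitrarily small perturbation of our
vectors makes $\Omega$ invertible. Rescale each perturbed vector by a factor near
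$1$ to restore $\phi(\alpha_l)=1$ and $\phi(\beta_l)=-1$. This only multiplies
the columns of $\Omega$ by nonzero numbers.

Each column of $\Lambda$ now sums to $\phi(\alpha_l)+\phi(\beta_l)=0$, so
$\Lambda$ is singular. If the perturbation is small enough, the vectors still
span $\R^d$, the rank of $\Lambda$ is still $N-1$, and its kernel is spanned by a
vector $(t_1,\dots,t_N)$ with positive entries. Multiplying $\alpha_l$ and
$\beta_l$ by $\sqrt{t_l}$ multiplies the $l$th columns of $\Lambda$ and $\Omega$
by $t_l$, and the resulting vectors have all the stated properties.
\qed

\end{document}
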